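# A polynomial lower bound on the parallel time of the black-box method of conditional probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method of conditional probabilities finds a point of $\{-1,1\}^n$ at which a non-negative estimator $f$ is not much larger than its mean. Alon and Srinivasan parallelized it for estimators of logarithmic degree that can be evaluated in parallel, even with superpolynomially many terms, provided that all terms are positive. We show that positivity cannot be dropped if the estimator is accessed only through evaluations. For every $C$ there is a constant $k=O(C^2)$ such that, for large $n$, any deterministic algorithm that obtains in each round $n^C$ exact expectations of $f$, under product distributions of its choice, needs more than $n^{1/1000}$ rounds. This holds even if $f$ is a sum of squares of degree $k$ and the algorithm may exceed the mean by a factor of $n^C$. In contrast, for positive estimators of polylogarithmic degree, polylogarithmically many rounds suffice to come within a factor $1+\epsilon$ of the mean. We also show that if arbitrary linear functionals of $f$ may be queried, then searching a $k$-wise independent sample space uses the optimal number of rounds, up to a constant factor.

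**Keywords.** Derandomization, parallel algorithms, conditional probabilities, pessimistic estimators, randomized rounding, lower bounds, sums of squares.

## 1 Introduction

Many randomized algorithms are analyzed by exhibiting a non-negative function $f$ of their random bits, a *pessimistic estimator*, which has a small mean and is large whenever the algorithm fails. If conditional expectations of $f$ can be computed, then the bits can be fixed one at a time without increasing the expectation (Raghavan [19]). This procedure needs to know nothing else about $f$. It takes $n$ sequential steps, however, and a basic question in parallel derandomization is when these can be replaced by polylogarithmically many.

Luby [14], Berger & Rompel [5] and Motwani, Naor & Naor [16] do so for estimators of low degree, by searching a sample space of limited independence. Their algorithms handle each term of the estimator separately, and thus need the number of terms to be polynomial. Alon & Srinivasan [2] passed this bottleneck. Their estimator for minimax and packing integer programs is built from the symmetric polynomials of Schmidt, Siegel & Srinivasan [21]. It has superpolynomially many terms, but it can be evaluated in NC and each of its terms is positive, so that a small-bias space nearly preserves its mean. They identify the need for positive terms as a major limitation of their method. It excludes, for example, the estimators that come from the $k$th moment inequality, which are sums of squares.

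Later work obtained Chernoff-quality rounding in NC by exploiting further structure. One approach represents the constraints by small automata (Karger & Koller [12], Mahajan, Ramos & Subrahmanyam [15], Harris [11]). Another splits each constraint into small pieces (Ghaffari, Grunau & Rozhoň [9], Ghaffari & Grunau [8]; see also [10]). These results leave the general question open: is it enough that an estimator has low degree and can be evaluated? We show that it is not.

**Definition 1** *An* estimator of degree $k$ *is a function $f:\{-1,1\}^n\to[0,\infty)$ whose multilinear extension $F$ has degree at most $k$. A* query *is a point $q\in\mathbb R^n$, and its answer is the exact value $F(q)$. A* $(T,m)$-algorithm *is a deterministic procedure that asks $T$ rounds of at most $m$ queries each, with unlimited computation between rounds, and then outputs some $x\in\{-1,1\}^n$. It has* loss $\Lambda$ *on a class of estimators if $f(x)\le\Lambda\,\mathbf E f$ for every $f$ in the class, where $\mathbf Ef=F(0)$ is the mean of $f$.*

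Queries in $\{-1,0,1\}^n$ are the usual conditional expectations. Queries in $[-1,1]^n$ are expectations under arbitrary product distributions, so the model also covers algorithms that move a fractional point in small steps. The sequential method is an $(n,2)$-algorithm with loss 1. With randomness, one round of $m$ queries gives loss 2 with probability at least $1-2^{-m}$.

Call an estimator *positive of degree $k$* if it is a non-negative combination of products of at most $k$ factors $1\pm x_i$, with distinct indices $i$.

Our main result (Theorem 2) is that for every $C$ there is a constant $k=O(C^2)$ such that, for large $n$, no $(n^{1/1000},n^C)$-algorithm has loss $n^C$ on sums of squares of degree $k$. Hence, once the degree tends to infinity, however slowly, polynomially many queries per round require polynomially many rounds. Equivalently, polylogarithmic time at constant degree $k$ requires $n^{\Omega(\sqrt k)}$ queries per round, while about $n^k$ queries suffice in a single round. Some dependence on the number of terms is therefore unavoidable for estimators with terms of both signs.

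Two simpler results show that the hypotheses of this bound are needed.

- For positive estimators of any degree $k$, loss $1+\epsilon$ is achievable in $O(k^2\log(nk/\epsilon))$ rounds of $\mathrm{poly}(n,k,1/\epsilon)$ queries (Theorem 3). This extends the principle of [2] from logarithmic to polylogarithmic degree. The $\epsilon$ cannot be removed (Corollary 2).
- If the algorithm may query *arbitrary* linear functionals of $f$, as term-by-term access allows, then the optimal number of rounds is $\Theta(1+k\log(n/k)/\log m)$ for even $k\le n/4$ (Theorem 1). In this sense the search of [5, 16] is optimal.

Our lower bounds concern black-box access. They do not separate RNC from NC, and they do not apply to algorithms that inspect the structure of a particular estimator.

Oracle lower bounds for deterministic parallel search go back to Karp, Upfal & Wigderson [13]. Anari, Gao & Rubinstein [3] prove a polynomial round lower bound for *sampling* with a counting oracle; see also [22]. Their queries are partial assignments and there is no restriction on the degree. We know of no earlier polynomial lower bound for estimators of low degree, or for fractional queries.

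The proof uses an adversary in the manner of Nemirovski & Yudin [18]. The adversary maintains a family of distributions, each of which has a large expectation under some estimator consistent with the answers so far. By Helly's theorem, it survives a round if it was prepared for all mixtures of $m+1$ distributions from the family. This multiplies the complexity of the family by $m+1$ in every round, and on its own gives only Theorem 1.

Our main step undoes the multiplication. A mixture for which the adversary is unprepared must be dominated by a linear combination of the queries already asked. We show that a dominated distribution is approximated by a fixed polynomial number of low-dimensional subspaces almost as well as by $m+1$ times as many. This step borrows three ideas: a random partition of the variables of a multilinear polynomial (Raz [20]), vanishing to high order (Dvir, Kopparty, Saraf & Sudan [7]), and inequalities proved by sums of squares (see Barak, Kelner & Steurer [4]).

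## 2 Preliminaries

**Notation.** Let $\Omega=\{-1,1\}^n$, and for $x\in\Omega$ let $\hat x=x/\sqrt n$, a unit vector. Vectors carry the Euclidean norm and matrices the operator norm. The orthogonal projection onto a subspace $V$ is $P_V$. For a distribution $\mu$ on $\Omega$, we write $\mu(f)$ for the expectation of $f$ and $\mu(Z)$ for the mass of a set $Z$.

Let $\mathcal P_k$ be the space of functions on $\Omega$ of degree at most $k$. For $q\in\mathbb R^n$, let $L_q(f)$ be the value at $q$ of the multilinear extension of $f$. The only property of queries that we use, besides linearity, is that

$$L_q(gh)=L_q(g)L_q(h)\quad\text{if $g$ and $h$ depend on disjoint sets of coordinates.}\tag{1}$$

For even $k$, let $\Sigma_k\subseteq\mathcal P_k$ be the cone of sums of squares of functions in $\mathcal P_{k/2}$.

**Fact 1** *The set $\{f\in\Sigma_k:\mathbf Ef=1\}$ is compact, and the constant function 1 is an interior point of $\Sigma_k$ in $\mathcal P_k$.*

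Indeed, this set is a linear image of the positive semidefinite matrices of trace 1. Also, writing $x_S=\prod_{i\in S}x_i$, we have $1\pm x_S=\frac12(x_{S'}\pm x_{S''})^2$ when $S$ is split into two parts $S',S''$.

We write $g\preceq h$ *in degree* $\ell$ if $h-g\in\Sigma_\ell$. Such inequalities can be added. If both sides are sums of squares they can also be multiplied, and the degrees then add. For vector-valued polynomials $v,v_1,\dots,v_t$ of degree at most $\ell$ and a matrix $A$, we have in degree $2\ell$

$$\|Av\|^2\preceq\|A\|^2\|v\|^2,\qquad \Big\|\sum_{i\le t}v_i\Big\|^2\preceq t\sum_{i\le t}\|v_i\|^2,\qquad 2\langle v_1,v_2\rangle\preceq\|v_1\|^2+\|v_2\|^2.\tag{2}$$

For $\alpha,\beta\in\Sigma_\ell$ and an integer $K\ge2$, we have in degree $K\ell$

$$K\alpha\beta^{K-1}\preceq\alpha^K+(K-1)\beta^K,\tag{3}$$

because the difference equals $(\alpha-\beta)^2\sum_{i=0}^{K-2}(i+1)\alpha^{K-2-i}\beta^i$.

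The next fact follows from the inequalities of Khintchine and Minkowski.

**Fact 2** *If $x$ is uniform on $\Omega$, $\dim V\le d$ and $t$ is a positive integer, then $\mathbf E\|P_V\hat x\|^{2t}\le(2td/n)^t$.*

Finally, a multiset $B\subseteq\Omega$ is *$\xi$-biased* if every $x_S$ with $S\neq\emptyset$ has average at most $\xi$ in absolute value over $B$. Such multisets of size $\mathrm{poly}(n,1/\xi)$ can be constructed in NC [17, 1].

## 3 Answering one round of queries

**Lemma 1** *Let $\mathcal K$ be a compact convex set of functions on $\Omega$, and let $\mathcal M$ be a nonempty family of distributions. Suppose that for every mixture $\mu$ of at most $m+1$ members of $\mathcal M$, some $f\in\mathcal K$ has $\mu(f)\ge\Lambda$. Then any $m$ linear queries can be answered so that, for every $\mu\in\mathcal M$, some $f\in\mathcal K$ consistent with the answers has $\mu(f)\ge\Lambda$.*

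PROOF. For $\mu\in\mathcal M$, let $A_\mu\subseteq\mathbb R^m$ be the set of answer vectors of those $f\in\mathcal K$ with $\mu(f)\ge\Lambda$. This set is compact and convex. Given $\mu_0,\dots,\mu_m\in\mathcal M$, the minimax theorem yields a single $f\in\mathcal K$ with $\mu_i(f)\ge\Lambda$ for all $i$. So any $m+1$ of the sets $A_\mu$ intersect. By Helly's theorem they all have a common point, which we give as the answer. □

This already settles the case of arbitrary linear queries.

**Theorem 1** *Let $k\le n/4$ be even and positive, let $m\ge2$, and allow any linear functional of $f$ as a query. Then loss 1 is achievable on all estimators of degree $k$ in $\lceil k\log(en/k)/\log m\rceil$ rounds. If $(m+1)^T<(n/k)^{k/4}$, then no $(T,m)$-algorithm has loss $(n/k)^{k/4}$ on $\Sigma_k$.*

PROOF. By Carathéodory's theorem, some distribution on at most $\dim\mathcal P_k\le(en/k)^k$ points agrees with the uniform one on $\mathcal P_k$. Split its support into $m$ nearly equal parts, query the conditional mean of each part, and continue in the best one.

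For the lower bound, let $\mathcal M_t$ consist of the distributions on at most $(m+1)^{T-t}$ points, and put $\Lambda=(n/k)^{k/2}/(m+1)^T$. Given $\mu\in\mathcal M_0$, average the functions $\langle\hat c,\hat x\rangle^k$ over the points $c$ of its support, and normalize the mean to 1. By Fact 2, the resulting $f\in\Sigma_k$ has $\mu(f)\ge\Lambda$.

A mixture of $m+1$ members of $\mathcal M_{t+1}$ lies in $\mathcal M_t$. So by Lemma 1 and induction, after $t$ rounds every $\mu\in\mathcal M_t$ has a consistent $f\in\Sigma_k$ of mean 1 with $\mu(f)\ge\Lambda$. For $t=T$, apply this to the point mass at the output. □

Taking $k$ close to $n/4$, we see that estimators of unrestricted degree need $\Omega(n/\log m)$ rounds. This matches the sequential method when it fixes $\lfloor\log_2m\rfloor$ bits per round.

## 4 Distributions dominated by a few queries

Fix an integer $C\ge1$. In this section and the next, $n$ is sufficiently large in terms of $C$, and hidden constants may depend on $C$. Put

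$$\delta=n^{-1/900},\qquad d=\lfloor n^{1/4}\rfloor,\qquad j=27000(C+1),\qquad N=n^{C+1}=\delta^{-j/30},$$

$$s=\delta^{-72j^2}=N^{2160j},\qquad K=9000j,\qquad k=2Kj.$$

Thus $j$, $K$ and $k$ are constants, and $k=O(C^2)$. We have not tried to optimize them.

**Definition 2** *A distribution $\mu$ on $\Omega$ is* dominated *if there is a linear combination $\nu$ of at most $N$ functionals $L_q$ such that $\nu(1)\le s$ and $\nu(h)\ge\mu(h)$ for all $h\in\Sigma_k$.*

The coefficients in $\nu$ may have either sign and any size.

**Definition 3** *For an integer $t\geq 1$, let $\kappa_t(\mu)$ be the maximum of*

$$\mathbf E_{x\sim\mu}\max_{V\in\mathcal V}\|P_V\hat x\|$$

*over all families $\mathcal V$ of at most $t$ subspaces of $\mathbb R^n$, each of dimension at most $d$.*

Our aim is to show that $\kappa_s(\mu)\ge\kappa_{2Ns}(\mu)-2\delta$ for dominated $\mu$. The first step says that the directions with which such a $\mu$ correlates cannot be too spread out.

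**Definition 4** *A* test of margin $\gamma$ *for $\mu$ is a random tuple $(x,V,u_1,\dots,u_j)$, with finitely many values, such that:*

*(i) $x\in\Omega$, and $\Pr[x=y]\le s^3\mu(\{y\})$ for all $y\in\Omega$;*

*(ii) $V$ takes at most $s^3$ values, each a subspace of dimension at most $d$;*

*(iii) $u_1,\dots,u_j$ are unit vectors in $V$, with $\langle u_i,\hat x\rangle\ge\gamma$ for all $i$.*

**Lemma 2** *Let $\mu$ be dominated and let $\delta^{43}\le\gamma\le\delta$. For every test of margin $\gamma$, the tensor $U=u_1\otimes\cdots\otimes u_j$ satisfies $\|\mathbf E\,UU^{\mathsf T}\|\ge\gamma^{5j}$.*

PROOF. Let $\nu$ be as in Definition 2. Let $r$ be the least integer for which

$$\tau:=n^{-3r/8}\le\gamma^j/N^2.$$

Then $1\le r\le j$ and $n^{r-1}\le N^{16/3}\gamma^{-8j/3}$.

*Splitting the coordinates.* Choose $\sigma\in\Omega$ uniformly, independently of the test. Regard the following vectors as functions of $x$:

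$$z=(\sigma_i\hat x_i)_{i\le n},\qquad a=\hat x+z,\qquad b=\hat x-z.$$

Then $a$ and $b$ depend on disjoint sets of coordinates. The functions $\|z\|^2=1$ and $\|a\|^2\le4$ are constant on $\Omega$.

For $S\subseteq[j]$, let $[a,w]_S$ be the $j$-fold tensor product with $w$ in the positions of $S$ and $a$ in the others. Write $b^{\otimes j}=H+R$, where

$$H=\sum_{|S|<r}[a,b-a]_S,\qquad R=\sum_{|S|\ge r}[a,b-a]_S.$$

Note that $b-a=-2z$, and that $H$ is a linear combination of the tensors $[a,b]_S$ with $|S|<r$.

For each $L_q$ occurring in $\nu$ and each $S$ with $|S|<r$, place standard basis vectors in the positions of $S$ in all possible ways, place $a$ in the other positions, and apply $L_q$ to every entry. Let $W\subseteq(\mathbb R^n)^{\otimes j}$ be the span of all the resulting tensors, and let $\Pi=P_W$. Then

$$\dim W\le2^jNn^{r-1}.\tag{4}$$

Let $\psi(b)$ be any tensor-valued polynomial in $b$. Expand the factors $b$ of each $[a,b]_S$ in the standard basis and use (1). The part that depends on $a$ is mapped by $L_q$ into $W$, so

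$$\nu\big(\langle(I-\Pi)H,\psi(b)\rangle\big)=0.\tag{5}$$

*A polynomial with small moments.* Fix a possible value $V$ of the subspace in the test, and let $P$ be the projection onto $V^{\otimes j}$. Define the symmetric matrix

$$A=(I+\tau^{-2}P\Pi P)^{-1/2}P.$$

It satisfies $A=AP$, $\|A\|\le1$ and $\|A\Pi\|\le\tau$. Put

$$g_V=Ab^{\otimes j},\qquad e=A\Pi H+AR,\qquad \alpha=\|e\|^2,\qquad\beta=\|g_V\|^2.$$

Then $g_V-e=A(I-\Pi)H$, and $\alpha,\beta\in\Sigma_{2j}$. Taking $\psi=\beta^{K-1}Ag_V$ in (5) gives

$$\nu(\beta^K)=\nu\big(\langle e,g_V\rangle\beta^{K-1}\big).$$

The functional $\nu$ is non-negative on $\Sigma_k$, and $k=2Kj$. So the last inequality of (2) gives $\nu(\beta^K)\le\nu(\alpha\beta^{K-1})$, and then (3) gives $\nu(\beta^K)\le\nu(\alpha^K)$.

We now bound $\alpha$. In degree 2 we have $\|P_Va\|^2\preceq4$ and $\|P_Vz\|^2\preceq1$. Using (2) in degree $2j$, we get $\|H\|^2\preceq O(1)$ and

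$$\|PR\|^2\preceq2^j\sum_{|S|\ge r}\|P_Va\|^{2(j-|S|)}\,\|2P_Vz\|^{2|S|}\preceq O(1)\,\|P_Vz\|^{2r}.$$

Therefore $\alpha^K\preceq O(1)\,(\tau^2+\|P_Vz\|^{2r})^K$ in degree $k$.

For each fixed $x$, the vector $z$ is uniform on $\Omega/\sqrt n$. Hence the average over $\sigma$ of the right-hand side is a constant function of $x$. By Fact 2 and $(d/n)^{r/2}\le\tau$, this constant is $O(\tau^{2K})$. Consequently

$$\mathbf E_\sigma\,\mu(\|g_V\|^{2K})\le\mathbf E_\sigma\,\nu(\beta^K)\le\mathbf E_\sigma\,\nu(\alpha^K)=O(s\tau^{2K}).\tag{6}$$

*Applying the test.* Now draw the test as well. By (6), Markov's inequality, and conditions (i) and (ii) of Definition 4,

$$\Pr\big[\|g_V(x)\|>N\tau\big]=O(s^7N^{-2K})=o(1),$$

since $N^{2K}\ge s^8$. By Fact 2, we also have $\Pr[\|P_Vz\|>\gamma/2]=O(d/(n\gamma^2))=o(1)$.

Suppose that neither event occurs. Then $\langle u_i,b\rangle\ge\gamma/2$ for every $i$. Since $U\in V^{\otimes j}$, we can write $U=AU'$ with $U'=(I+\tau^{-2}P\Pi P)^{1/2}U$, and $\|U'\|^2=1+\tau^{-2}\|\Pi U\|^2$. Thus

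$$(\gamma/2)^j\le\langle U,b^{\otimes j}\rangle=\langle U',g_V(x)\rangle\le N\tau+N\|\Pi U\|.$$

As $N\tau\le\gamma^j/N$, it follows that $\|\Pi U\|=\Omega(\gamma^j/N)$ with probability $1-o(1)$.

On the other hand, for every fixed $\sigma$ we have $\mathbf E\|\Pi U\|^2\le\dim W\cdot\|\mathbf E\,UU^{\mathsf T}\|$. Combining this with (4) and $N\le\gamma^{-j/30}$,

$$\|\mathbf E\,UU^{\mathsf T}\|=\Omega\big(\gamma^{14j/3}N^{-25/3}\big)=\Omega\big(\gamma^{89j/18}\big).$$

For large $n$ this is at least $\gamma^{5j}$. □

**Lemma 3** *In the setting of Lemma 2, suppose that $u_1=\dots=u_j=u$. Then there is a unit vector $u_0$, equal up to sign to a value of $u$, with $\Pr[\langle u_0,u\rangle\ge\gamma^5/2]\ge\gamma^{10j}/4$.*

PROOF. Let $u'$ be an independent copy of $u$. The squared Frobenius norm of $\mathbf E\,UU^{\mathsf T}$ is $\mathbf E\langle u,u'\rangle^{2j}$, which is at least $\gamma^{10j}$ by Lemma 2. Fix a value of $u'$ that achieves this bound. The values of $u$ with $|\langle u,u'\rangle|<\gamma^5/2$ contribute at most half of it, so the others have probability at least $\gamma^{10j}/2$. Take the better of $u'$ and $-u'$. □

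We next show that correlation with any of a large number of subspaces implies correlation with a single direction. The point is that the fraction of the mass retained is far larger than $1/s$.

**Lemma 4** *Let $\mu$ be dominated, let $G$ be a subspace of $\mathbb R^n$, and let $\mu(Z)\ge1/s$. Suppose that each $x\in Z$ is assigned a subspace $V_x\subseteq G$ of dimension at most $d$ with $\|P_{V_x}\hat x\|\ge\delta$, and that at most $2Ns$ distinct subspaces are used. Then some unit vector $u\in G$ satisfies*

$$\mu\{x\in Z:\langle u,\hat x\rangle\ge\delta^{43}\}\ge2\delta^{71j}\mu(Z).$$

PROOF. We first remove disjoint groups $Z_1,Z_2,\dots$ from $Z$, until they cover at least half of its mass.

To form a group, take the subspace $V$ that is assigned to the largest mass of remaining points, and let $Z'$ be the set of these points. Then $\mu(Z')\ge1/(4Ns^2)\ge s^{-3}$. Draw $x$ from $\mu$ conditioned on $Z'$, and let $u=P_V\hat x/\|P_V\hat x\|$. This is a test of margin $\delta$. Lemma 3 gives a unit vector $u_0\in V$ and a subset of $Z'$ on which

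$$\langle u_0,\hat x\rangle=\langle u_0,u\rangle\,\|P_V\hat x\|\ge\delta^6/2\ge2\delta^7.$$

This subset has mass at least $\delta^{10j}\mu(Z')/4\ge s^{-3}$, and it is the next group. In particular there are at most $s^3$ groups.

Let $w_l$ be the mean of $P_G\hat x$ under $\mu$ conditioned on $Z_l$. Then $\|w_l\|\ge2\delta^7$. We will twice use the fact that a random variable that is at most 1 and has mean at least $2t>0$ is at least $t$ with probability at least $t$.

Choose $l$ with probability proportional to $\mu(Z_l)$, and put $u=w_l/\|w_l\|$. The points of $Z_l$ with $\langle u,\hat x\rangle\ge\delta^7$ carry at least a $\delta^7$ fraction of its mass. Draw $x$ from $\mu$ conditioned on these points. Then $\Pr[x=y]\le2s\delta^{-7}\mu(\{y\})$, so with $V=\mathrm{span}(u)$ we have a test of margin $\delta^7$.

Lemma 3 now gives a unit vector $u_0\in G$ such that $\langle u_0,w_l\rangle\ge\delta^{42}\ge2\delta^{43}$ for a set of groups of total mass at least $\delta^{70j}\mu(Z)/8$. In each of these groups, at least a $\delta^{43}$ fraction of the mass has $\langle u_0,\hat x\rangle\ge\delta^{43}$. Since $\delta^{70j+43}/8\ge2\delta^{71j}$, the vector $u_0$ is as required. □

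**Lemma 5** *If $\mu$ is dominated, then $\kappa_s(\mu)\ge\kappa_{2Ns}(\mu)-2\delta$.*

PROOF. Take a family attaining $\kappa_{2Ns}(\mu)$, and let $V_x$ be its best subspace for $x$. Say that a subspace $D$ *serves* $x$ if

$$\|P_D\hat x\|\ge\|P_{V_x}\hat x\|-\delta.$$

Suppose that $D$ does not serve $x$. Take a unit vector $v\in V_x$ with $\langle v,\hat x\rangle=\|P_{V_x}\hat x\|$. Since $\langle P_Dv,\hat x\rangle\le\|P_D\hat x\|$, we have $\langle P_{D^\perp}v,\hat x\rangle>\delta$. Hence

$$\text{the projection of $\hat x$ onto the subspace $P_{D^\perp}V_x\subseteq D^\perp$ has norm at least }\delta.\tag{7}$$

We claim that if $\mu(Y)\ge\delta$, then some subspace of dimension at most $d$ serves a subset of $Y$ of mass at least $1/s$. Assume not, and put $\rho=\delta^{71j}$. We build a $d$-ary tree of depth $j$ whose nodes are subsets of $Y$. The root is $Y$, and each node at depth $i$ has mass at least $\rho^i\delta\ge2/s$. Nodes need not be disjoint.

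Given a node $Z$ at depth less than $j$, we choose orthonormal vectors $v_1,\dots,v_d$ one by one. Let $D$ be the span of those already chosen. By assumption $D$ serves less than $1/s$ of the mass of $Z$. So the unserved part of $Z$ has mass at least $\mu(Z)/2\ge1/s$. By (7), Lemma 4 applies to this part with $G=D^\perp$. It gives the next unit vector $v_l\in D^\perp$, for which

$$Z_l=\{x\in Z:\langle v_l,\hat x\rangle\ge\delta^{43}\}$$

has mass at least $\rho\mu(Z)$. We make $Z_l$ a child of $Z$ and label the edge to it by $v_l$.

Follow a uniformly random path from the root to a leaf. Let $u_1,\dots,u_j$ be its labels, let $V$ be their span, and draw $x$ from $\mu$ conditioned on the leaf. Leaves have mass at least $1/s$, and there are $d^j\le s$ of them, so this is a test of margin $\delta^{43}$.

Two different paths carry orthogonal labels at the node where they part. The $d^j$ values of $U$ are therefore orthonormal, and $\|\mathbf E\,UU^{\mathsf T}\|=d^{-j}$. Lemma 2 now gives $d\le\delta^{-215}=n^{215/900}$. This is false, and the claim follows.

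Apply the claim repeatedly to the set of points not yet served. After at most $s$ steps this set has mass less than $\delta$. The subspaces found show that $\kappa_s(\mu)\ge\kappa_{2Ns}(\mu)-2\delta$. □

## 5 The lower bound for sums of squares

**Theorem 2** *For every integer $C\ge1$ there is an even constant $k=O(C^2)$ such that, for all sufficiently large $n$, no $(T,n^C)$-algorithm with $T\le n^{1/1000}$ has loss $n^C$ on $\Sigma_k$.*

PROOF. We use the parameters of Section 4. By adding idle rounds we may take $T=\lfloor1/(4\delta)\rfloor$, which exceeds $n^{1/1000}$.

The adversary first announces that $L_0(f)=1$. Let $\mathcal F_t$ be the affine space of all $f\in\mathcal P_k$ that are consistent with this and with the answers of the first $t$ rounds. It is defined by at most $Tn^C+1\le N$ queries. For $0\le t\le T$, put

$$\theta_t=\frac12-\frac t{2T},\qquad\mathcal M_t=\Big\{\mu:\kappa_s(\mu)\ge\frac12+2\delta t\Big\}.$$

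Every $\mathcal M_t$ contains all point masses. We maintain the following invariant:

$$\text{for every }\mu\in\mathcal M_t\text{ there is an }f\in\mathcal F_t\text{ with }f-\theta_t\in\Sigma_k\text{ and }\mu(f)\ge N.\tag{8}$$

For $t=0$, take $\mu\in\mathcal M_0$ and a family $\mathcal V$ attaining $\kappa_s(\mu)$. Let

$$h=\sum_{V\in\mathcal V}\|P_V\hat x\|^k\in\Sigma_k.$$

Jensen's inequality gives $\mu(h)\ge2^{-k}$, and Fact 2 gives $\mathbf Eh=O(sn^{-3k/8})$. Since $s=n^{0.08j^2}$ and $3k/8=6750j^2$, the function $f=\frac12+h/(2\mathbf Eh)$ satisfies (8).

Now assume (8) for some $t<T$, and let

$$\mathcal K=\{f\in\mathcal F_t:f-\theta_{t+1}\in\Sigma_k\}.$$

This set is convex, and it is compact by Fact 1. By (8), there is an $f_0\in\mathcal F_t$ with $f_0-\theta_t\in\Sigma_k$. The function

$$f_0-\theta_{t+1}=(f_0-\theta_t)+\frac1{2T}$$

is then an interior point of $\Sigma_k$.

Let $\mu$ be a mixture of at most $n^C+1$ members of $\mathcal M_{t+1}$. Taking the union of their families of subspaces shows that

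$$\kappa_{2Ns}(\mu)\ge\frac12+2\delta(t+1).\tag{9}$$

We claim that $\max_{f\in\mathcal K}\mu(f)\ge N$. Suppose not. The conic program defining this maximum is strictly feasible at $f_0$. By duality there is a linear functional $\xi$ on $\mathcal P_k$, non-negative on $\Sigma_k$, such that

$$\mu(f)+\xi(f-\theta_{t+1})<N\qquad\text{for all }f\in\mathcal F_t.$$

An affine function that is bounded above on an affine space is constant there. Hence $\nu=\mu+\xi$ is, on $\mathcal P_k$, a linear combination of the queries that define $\mathcal F_t$. Substituting $f=f_0$ gives $\xi(1)<2TN$, so $\nu(1)\le s$. Thus $\mu$ is dominated.

By Lemma 5 and (9), we get $\mu\in\mathcal M_t$. But then (8) provides an $f\in\mathcal K$ with $\mu(f)\ge N$, a contradiction. This proves the claim.

Lemma 1, applied to $\mathcal K$ and $\mathcal M_{t+1}$, now supplies answers to the queries of round $t+1$ under which (8) holds for $t+1$.

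After $T$ rounds the algorithm outputs a point $x$. Apply (8) to the point mass at $x$. We obtain an $f\in\Sigma_k$ of mean 1 that is consistent with every answer and has $f(x)\ge N>n^C$. On this $f$, the algorithm asks the same queries and outputs $x$. □

Since the cones $\Sigma_k$ increase with $k$, we get

**Corollary 1** *Let $k(n)$ be even and tend to infinity. A deterministic algorithm with polynomially many queries per round and polynomially bounded loss on $\Sigma_{k(n)}$ needs more than $n^{1/1000}$ rounds, for all large $n$.*

The theorem also shows that the sequential guarantee cannot be matched *exactly* in parallel, even when all terms are positive.

**Corollary 2** *For $C$ and $k$ as in Theorem 2 and large $n$, no $(T,n^C)$-algorithm with $T\le n^{1/1000}$ has loss 1 on positive estimators of degree $k$.*

PROOF. If $f\in\Sigma_k$ has mean 1, then all its coefficients are at most 1 in absolute value. Each function $1\pm x_S$ with $|S|\le k$ is positive of degree $k$, and hence so is $f+\dim\mathcal P_k$. Queries to this function can be answered from queries to $f$. An algorithm with loss 1 on it finds an $x$ with $f(x)\le1$, contrary to the proof of Theorem 2. □

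## 6 Positive estimators of polylogarithmic degree

For positive estimators of logarithmic degree, searching a small-bias space suffices, as in [2]. For higher degree we take many short steps instead. The walk is an adaptation of those of Chattopadhyay, Hatami, Hosseini & Lovett [6] and Ghaffari, Grunau & Rozhoň [9].

**Theorem 3** *For $k\ge2$ and $0<\epsilon\le1$, there is an algorithm with $O(k^2\log(nk/\epsilon))$ rounds and $\mathrm{poly}(n,k,1/\epsilon)$ queries per round that has loss $1+\epsilon$ on positive estimators of degree $k$.*

PROOF. We query $F(0)$ and may assume that it equals 1, since the case $F(0)=0$ is trivial. Put

$$T=\lceil16k^2\ln(16nk/\epsilon^2)\rceil,\qquad\xi=\epsilon/(32T),$$

and fix a $\xi$-biased multiset $B$. We maintain a point $p\in(-1,1)^n$, starting at 0. For $z\in B$, define $p^z$ by

$$p^z_i=p_i+(1-|p_i|)z_i/k.$$

This step multiplies a factor $1\pm p_i$ by $1+c_iz_i$, where $|c_i|\le1/k$. On average over $z\in B$, each term of $F$ is therefore multiplied by at most $1+\xi((1+1/k)^k-1)\le1+2\xi$. All terms are non-negative, so

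$$\mathbf E_zF(p^z)\le(1+2\xi)F(p).$$

Let $\Psi(p)=\sum_i\sqrt{1-|p_i|}$. We have $1-|p_i^z|\le(1-|p_i|)(1-\mathrm{sign}(p_i)z_i/k)$, where $\mathrm{sign}(0)=1$. Since $\frac12(\sqrt{1+y}+\sqrt{1-y})\le1-y^2/8$, it follows that

$$\mathbf E_z\Psi(p^z)\le\Big(1-\frac1{8k^2}+\xi\Big)\Psi(p)\le\Big(1-\frac1{16k^2}\Big)\Psi(p).$$

Define

$$\Phi_t(p)=F(p)+\frac{\epsilon}{4n}\Big(1-\frac1{16k^2}\Big)^{-t}\Psi(p).$$

In round $t+1$, query all the points $p^z$ and move to one that minimizes $\Phi_{t+1}$. By the two bounds above, the new value of the potential is at most $(1+2\xi)\Phi_t(p)$. Hence the final point satisfies

$$\Phi_T(p)\le(1+2\xi)^T(1+\epsilon/4)\le1+\epsilon/2.$$

By the choice of $T$, this forces $1-|p_i|\le\epsilon/(4k)$ for every $i$.

Output $x=\mathrm{sign}(p)$. In passing from $p$ to $x$, each term either becomes 0 or grows by a factor of at most $(1-\epsilon/(8k))^{-k}\le1+\epsilon/7$. Thus $f(x)\le(1+\epsilon/2)(1+\epsilon/7)\le1+\epsilon$. □

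The proof is unaffected if the potentials are computed only to within $\xi$. So if $k$ is polylogarithmic, $1/\epsilon$ is polynomial, and $F$ can be evaluated at rational points in NC, then the whole algorithm is in NC.

## 7 Conclusions and Open Problems

With black-box access, positivity of the terms decides whether low degree is enough for parallel derandomization. Positive estimators of polylogarithmic degree can be handled in polylogarithmically many rounds with loss $1+\epsilon$. For sums of squares of any growing degree, polynomially many queries per round require polynomially many rounds. A general parallel method for such estimators must therefore use more than their expectations under product distributions.

Our bound leaves two quantitative gaps. The exponent $1/1000$ is surely not optimal: is the true number of rounds $n^{1-o(1)}$ when the degree tends to infinity? Also, polylogarithmic time at constant degree $k$ needs between $n^{\Omega(\sqrt k)}$ and $n^{O(k)}$ queries per round. We expect the upper bound to be the right one.

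Finally, the hard estimators in Theorem 2 are general sums of squares, and they are obtained non-constructively. We do not know whether constant loss is still hard for the narrower class of sums of $k$th powers of affine forms. A question of broader interest is whether a similar barrier holds, under a plausible complexity assumption, for estimators given explicitly by small circuits.
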